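\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}

\begin{document}

\title[Normal approximation without moment conditions]{Normal approximation for kernel estimators of spectral distributions without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B20, 60F05; Secondary 62G07, 62G09}
\keywords{Wigner matrices, heavy tails, kernel estimators, Stein's method, bootstrap}

\begin{abstract}
Consider an $n\times n$ Hermitian matrix whose entries are independent with arbitrary distributions, scaled so that its rows and its mean are bounded in a truncated sense. Let a test function be analytic, with bounded variation, on a strip of width $h\le1$. We prove that its linear eigenvalue statistic is within Wasserstein distance $O(h^{-1}\log^3n)$ of a normal variable, and that the power of $h$ is optimal. Hence the centered statistic is asymptotically normal whenever its standard deviation is of larger order. For real i.i.d.\ entries, a bootstrap estimates this standard deviation with error $O_p(h^{-3/2}\log^{9/2}n)$. In particular, the Gaussian and Cauchy kernel distribution estimators, centered at their means, are asymptotically normal when $h\to0$ and $nh^2/\log^6n\to\infty$, at every nonzero point for Erd\H os--R\'enyi graphs of fixed mean degree, and outside a set of small measure for L\'evy matrices.
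\end{abstract}

\maketitle

\section{Introduction}

Wigner's semicircle law is the law of large numbers of random matrix theory. The accompanying central limit theorem (CLT) concerns the linear statistics $\tr\varphi(H)$ of a random matrix $H$. It is well understood when the entries have four moments; see \cite{BY}, \cite{LP} and the book \cite{BS}.

The law of large numbers is known in much greater generality. Zhou \cite{Z} proved the semicircle law for entries in the domain of attraction of the normal law. Other limits arise for stable domains of attraction \cite{BAG}, \cite{BDG} and for triangular arrays \cite{J}. The corresponding CLTs have been proved one regime at a time, under regularity assumptions on the entries that allow the limiting variance to be computed. In this paper we give a normal approximation that needs no such assumption.

Let $H=(H_{ij})_{n\times n}$, $n\ge2$, be Hermitian, with independent entries on and above the diagonal. For $M>0$ put $\tilde H_{ij}=H_{ij}I(|H_{ij}|\le M)$ for $i\ne j$, and $\tilde H_{ii}=0$. We call $M$ a \emph{scale} for $H$ if, for all $i$,
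\begin{equation}\label{scale}
\sum_{j\ne i}P(|H_{ij}|>M)\le10^{-3},\quad \sum_{j}\Var\tilde H_{ij}\le M^2,\quad \|E\tilde H-R\|\le M,
\end{equation}
where $R$ is some nonrandom Hermitian matrix of rank at most one. By dominated convergence, every sufficiently large $M$ is a scale. So \eqref{scale} only fixes the unit in which eigenvalues are measured. Nothing is required of the diagonal.

We call $H$ a \emph{real Wigner matrix} if it is real, the entries above the diagonal are i.i.d., and the diagonal entries are i.i.d. Both laws may depend on $n$. The last condition in \eqref{scale} is then automatic. Suppose also that
\begin{equation}\label{tight}
\sum_{j=1}^nH_{1j}^2=O_p(1).
\end{equation}
Taking Laplace transforms gives $\sup_n nE\min(H_{12}^2/M^2,1)\to0$ as $M\to\infty$, so one $M$ is a scale for all $n$. Condition \eqref{tight} holds for the real matrices of \cite{Z}, for the L\'evy matrices of \cite{BAG}, and for Erd\H os--R\'enyi graphs of bounded mean degree.

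Our motivation comes from \cite{Z}. There kernel estimators of the spectral distribution are proposed as a route to inference when the entries have few moments, and their consistency is proved. Inference also needs a limit distribution and a standard error, and neither should require knowledge of the tails of the entries. We provide both, whenever the fluctuations exceed an explicit threshold.

\section{Methodology and Main Results}

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $H$. As in \cite{JPSZ} and \cite{Z}, define
\begin{equation}\label{est}
f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-\mu_i}h\Big),\qquad F_n(x)=\int_{-\infty}^xf_n(t)\,dt .
\end{equation}
We assume that $K$ is a probability density which extends analytically to $|\Im z|<1/2$, with
\begin{equation}\label{kernel}
\sup_{|v|<1/2}\int\big(|K(t+iv)|+|K'(t+iv)|\big)\,dt<\infty .
\end{equation}
The two kernels used in \cite{Z}, the normal and the Cauchy densities, satisfy this condition.

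For a real function $\varphi$ that extends analytically to $|\Im z|<h$, write
$$
\|\varphi\|_{(h)}=\sup_{|v|<h}\int|\varphi'(t+iv)|\,dt .
$$
Both $nF_n(x)$ and $nhf_n(x)$ have the form $\tr\varphi(H)$, with $\|\varphi\|_{(h/2)}$ bounded in terms of $K$ alone. Throughout,
$$
L=\tr\varphi(H),\qquad\sigma^2=\Var L,\qquad D=(1+M/h)\log^3n .
$$
We write $Z$ for a standard normal variable, $d_W$ for the $L^1$ Wasserstein distance, and $C$ for absolute constants.

\begin{theorem}\label{t1}
Let $H$ be Hermitian with independent entries on and above the diagonal, let $M$ be a scale for $H$, and let $h>0$.

{\rm(i)} If $\|\varphi\|_{(h)}\le1$, then
$$
d_W(L-EL,\ \sigma Z)\le CD .
$$

{\rm(ii)} If instead $\varphi\in C^3(\mathbb R)$ is real and $\|\varphi'\|_{L^1}+h^2\|\varphi'''\|_{L^1}\le1$, then the same distance is at most $C(D+n/\sigma^2)$.
\end{theorem}

In case (i), therefore, $(L-EL)/\sigma$ is within $CD/\sigma$ of $Z$. A CLT follows from a lower bound on the variance alone. This resembles the theorem of Costin and Lebowitz \cite{CL}, which rests on determinantal structure.

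The closest earlier results are the following. Benaych-Georges, Guionnet and Male \cite{BGM} proved a CLT with normalization $\sqrt n$ for i.i.d.\ entries such that, among other conditions, $n(Ee^{-itH_{12}^2}-1)$ converges. This covers L\'evy matrices and the sparse graphs treated earlier in \cite{ST}. In the domain of attraction of the normal law their limiting variance vanishes. Benaych-Georges and Maltsev \cite{BM} treated power tails of index $2<\alpha<4$. These papers identify the limiting variance, and \cite{BGM} allows rougher test functions than we do. However, the test function is fixed and no rate is given. Rates are known for entries that are smooth functions of normal variables \cite{C09} and under strong moment conditions \cite{BH}. Shrinking test functions are treated in \cite{HK} under moment conditions, and in \cite{He} for graphs whose degree grows like a power of $n$.

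The next theorem shows that the dependence on $h$ in Theorem \ref{t1} cannot be improved.

\begin{theorem}\label{t2}
There are constants $c,\delta>0$ and, for all large $n$ divisible by $3$, Hermitian matrices with independent entries and scale $2$, with the following property. For $h=\delta n^{-1/2}$ and $\varphi(t)=h^2/(t^2+h^2)$, we have $\sigma\asymp1/h$, and $L$ is at Wasserstein distance at least $c/h$ from every normal law.
\end{theorem}

We now estimate $\sigma$ from a single real Wigner matrix, by a version of Efron's bootstrap \cite{E}. If $n$ is even, first delete the last row and column. So let $n=2m+1$. Reading indices modulo $n$, divide the entries into the i.i.d.\ blocks
\begin{equation}\label{blocks}
y_j=(H_{jj};\,H_{j,j+1},\dots,H_{j,j+m}),\qquad j=1,\dots,n .
\end{equation}
Draw $n$ of these blocks with replacement. Permute the last $m$ coordinates of each draw independently and uniformly, and assemble a symmetric matrix $H^\circ$ from the results according to \eqref{blocks}. Put $\hat\sigma^2=\Var(\tr\varphi(H^\circ)\mid H)$.

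\begin{theorem}\label{t3}
Let $H$ be a real Wigner matrix with scale $M$, and let $\|\varphi\|_{(h)}\le1$. Then, for every $\lambda\ge1$,
$$
P\big(|\hat\sigma-\sigma|>\lambda D^{3/2}\big)\le C/\lambda+C/n .
$$
\end{theorem}

A bootstrap for spectral statistics of sample covariance matrices, under moment conditions, is given in \cite{LBA}. Theorems \ref{t1} and \ref{t3} have the following immediate consequence.

\begin{corollary}\label{cor}
Consider real Wigner matrices satisfying \eqref{tight}, a kernel satisfying \eqref{kernel}, and bandwidths $h=h(n)=O(1)$. Let $\sigma_n(x)$ be the standard deviation of $nF_n(x)$, and let $\hat\sigma_n(x)$ be its bootstrap estimate. If $h\sigma_n(x)/\log^3n\to\infty$, then
\begin{equation}\label{clt}
\frac{n\big(F_n(x)-EF_n(x)\big)}{\sigma_n(x)}\to_dN(0,1).
\end{equation}
If $h^{3/2}\sigma_n(x)/\log^{9/2}n\to\infty$, then $\sigma_n(x)$ may be replaced by $\hat\sigma_n(x)$. The same statements hold for $nhf_n(x)$ and its standard deviation.
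\end{corollary}

These results have two limitations. First, we center at the mean and do not study the bias; under \eqref{tight} a limiting spectral distribution need not exist. Second, Theorem \ref{t1} gives no information when $\sigma=O(D)$. This includes the classical case of four moments and fixed $h$.

\section{Examples}

In this section we give lower bounds for $\sigma_n(x)$, so that Corollary \ref{cor} can be applied. We say that $\sigma_n^2(x)\gtrsim v_n$ \emph{for most $x$} if, for every bounded interval $I$ and every $\ep>0$, there is $c>0$ such that $\{x\in I:\sigma_n^2(x)<cv_n\}$ has Lebesgue measure at most $\ep$ for all large $n$. In (b) and (c) below, $H=b_n^{-1}(X_{ij})$, where the laws of $X=X_{12}$ and of $X_{11}$ are fixed.

\begin{theorem}\label{t4}
Let $H$ be a real Wigner matrix and let $K$ satisfy \eqref{kernel}.

{\rm(a)} Let $H$ be the adjacency matrix of the Erd\H os--R\'enyi graph $G(n,d/n)$, with $d>0$ fixed. If $h\to0$ and $x\ne0$, then $\liminf\sigma_n^2(x)/n>0$.

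{\rm(b)} Let $P(|X|>t)$ be regularly varying with index $-\alpha\in(-2,0)$, and let $nP(|X|>b_n)\to1$. If $h\to0$, then $\sigma_n^2(x)\gtrsim n$ for most $x$.

{\rm(c)} Let $EX=0$ and $b_n^{-1}\sum_{j=2}^nX_{1j}\to_dN(0,1)$. If $K$ is the Cauchy density, $h$ is fixed and $x\ne0$, then $\sigma_n^2(x)\ge cn^2P(|X|>b_n)$ for some $c>0$ and all large $n$.

{\rm(d)} Assume only \eqref{tight}, and let $h$ be fixed. There is $t>0$ such that $\sigma_n^2(x)\gtrsim n^2P(|H_{12}|>t)$ for most $x$.
\end{theorem}

In case (a), the CLT \eqref{clt} thus holds when $h\to0$ and $nh^2/\log^6n\to\infty$. Up to the logarithm, this is the bandwidth condition under which consistency of $f_n$ is proved in \cite{Z} for entries with six moments. It includes the bandwidth $n^{-2/5}$ used there. The Studentized version holds when $h\to0$ and $nh^3/\log^9n\to\infty$.

In case (b) the same conclusions hold outside a set of points $x$, depending on $n$, whose measure in each bounded interval tends to zero. In neither case do we use a local law or any information about eigenvectors.

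In case (c) we have $b_n=n^{1/2+o(1)}$. So the Studentized CLT holds at every $x\ne0$ as soon as $P(|X|>t)\ge t^{-\beta}$ for some $\beta<4$ and all large $t$. The tail need not be regularly varying.

\section{Proof of Theorems}

We start with a lemma on a bounded function $L$ of independent variables $y=(y_1,\dots,y_n)$. It is a variant of Chatterjee's form of Stein's method \cite{C08}, arranged so that the bound is proportional to the true variance and the Efron--Stein sum.

Let $y'$ be an independent copy of $y$. For a function $u$ of $(y,y')$, let $u^{[j]}$ be obtained by exchanging $y_j$ and $y_j'$, and put
$$
\nabla_ju=u-u^{[j]},\qquad\cE(u)=\sum_jE(\nabla_ju)^2 .
$$
If $u$ depends on $y$ only, let $u_j=E(\nabla_ju\mid y_1,\dots,y_j)$ be its martingale differences, so that $u-Eu=\sum_ju_j$. In terms of the Hoeffding decomposition, $\cE(u)=2\sum_S|S|Eu_S^2$ and $u_j=\sum_{\max S=j}u_S$. Hence $\sum_j\cE(u_j)=\cE(u)$. Moreover,
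\begin{equation}\label{ibp}
E[u_jv]=E[u_j\nabla_jv]\quad\text{if $v$ does not depend on $y_j'$,}
\end{equation}
because $v^{[j]}$ then does not depend on $y_j$. Write
$$
W=L-EL,\qquad\Gamma_{jk}=|\nabla_j\nabla_kL|,\qquad Y_j=E(W^2\mid y_j)-\sigma^2 .
$$

\begin{lemma}\label{l1}
Suppose that $|\nabla_jL|\le1$ for all $j$. Let $\Lambda\ge1$, and let $\Omega$ be an event with $P(\Omega^c)\le n^{-2}$. Suppose that functions $0\le a_{jk}\le2$ of $(y,y')$ satisfy
\begin{equation}\label{hyp}
\Gamma_{jk}\le a_{jk}+a_{jk}^{[k]}\quad(j\ne k),\qquad\max_j\sum_{k\ne j}a_{jk}\le\Lambda\ \text{ on }\Omega .
\end{equation}
Then, with $V=\Lambda(\sigma^2+1)+\cE(L)$,
$$
d_W(W,\sigma Z)\le CV/\sigma^2,\qquad\sum_jEY_j^2\le C\Lambda V .
$$
\end{lemma}

\noindent{\bf Proof}. For $u=u(y)$ put
$$
\|u\|_*^2=\Lambda\Var u+\cE(u)+\max_j\sup|\nabla_ju|^2 .
$$
Then $\|L\|_*^2\le V$. Exchanges preserve the law of $(y,y')$, so for $j\neq k$,
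$$
E[u_j^2\Gamma_{jk}]\le E\big[a_{jk}\big(u_j^2+(u_j^{[k]})^2\big)\big]\le3E[a_{jk}u_j^2]+4E(\nabla_ku_j)^2 .
$$
Summing gives $\sum_{j\ne k}E[u_j^2\Gamma_{jk}]\le6\|u\|_*^2$. Since $\Gamma_{jk}=\Gamma_{kj}=\Gamma_{jk}^{[j]}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{bil}
\sum_{j\ne k}E\big[|u_j|\big(|L_k|+|L_k^{[j]}|\big)\Gamma_{jk}\big]\le12\|u\|_*\sqrt V .
\end{equation}

By Stein's lemma \cite[Lemma 2.4]{CGS}, $d_W(W,\sigma Z)$ is at most the supremum of $|E[W\psi(W)-\sigma^2\psi'(W)]|$ over functions $\psi$ whose derivative is $2\sigma^{-2}$-Lipschitz. Take $u=\psi'(W)$, so that $\|u\|_*\le2\sigma^{-2}\sqrt V$. By \eqref{ibp},
$$
E[W\psi(W)]=\sum_kE[L_k\nabla_k\psi(W)],\qquad\sigma^2=\sum_kE[L_k\nabla_kL].
$$
Taylor's formula then gives
$$
E[W\psi(W)-\sigma^2\psi'(W)]=\sum_{j,k}E[u_jL_k\nabla_kL]+r,
$$
where $|r|\le\sigma^{-2}\sum_kE|L_k\nabla_kL|\le V/\sigma^2$. The terms with $j=k$ contribute at most $\|u\|_*\sigma$. For $j\ne k$, \eqref{ibp} gives
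$$
E[u_jL_k\nabla_kL]=E[u_j\,\nabla_jL_k\,\nabla_kL]+E[u_jL_k^{[j]}\,\nabla_j\nabla_kL].
$$
The first term on the right vanishes if $j>k$. If $j<k$, condition on $y_1,\dots,y_k,y_j'$. The conditional means of $\nabla_kL$ and $\nabla_j\nabla_kL$ are $L_k$ and $\nabla_jL_k$, so this term equals $E[u_jL_k\nabla_j\nabla_kL]$. Now \eqref{bil} proves the first assertion.

For the second, take $u=\sum_jY_j$, so that $u_j=Y_j$, and let $v=\Var u$. We have $\cE(u)=2v$ and $|Y_j|=|E(\nabla_j(W^2)\mid y_j)|\le2\sigma+1$. Hence $\|u\|_*^2\le3\Lambda v+CV$. By \eqref{ibp},
$$
v=\sum_jE[Y_j\nabla_j(W^2)]=2\sum_{j,k}E[Y_jL_k\nabla_jL]-\sum_jE[Y_j(\nabla_jL)^2],
$$
and $E[Y_jL_k\nabla_jL]=E[Y_jL_k\nabla_k\nabla_jL]$ for $k\ne j$. So \eqref{bil} and the Cauchy--Schwarz inequality give $v\le C\|u\|_*\sqrt V$. It follows that $v\le C\Lambda V$. \qed

\

\noindent{\bf Proof of Theorem \ref{t1}}. We may assume that $n$ exceeds an absolute constant. The proof has five steps.

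\

{\bf Step 1. Decomposing the test function and the matrix}

For $z=t+i\eta$ with $\eta>0$, let
$$
\theta_z(\mu)=-\pi^{-1}\arg(\mu-z)\in(0,1),\qquad N_z(H)=\tr\theta_z(H).
$$
Then $\theta_z'(\mu)=-P_\eta(\mu-t)$, where $P_\eta$ is the Cauchy density with Fourier transform $e^{-\eta|\xi|}$.

In case (i), take $\eta=h/2$ and $g=2\Re\varphi'(\cdot+i\eta)-P_\eta*\varphi'$. Then $\|g\|_{L^1}\le3$. Also $\varphi'=P_\eta*g$, because $2\cosh(\eta\xi)-e^{-\eta|\xi|}=e^{\eta|\xi|}$.

In case (ii), we have $\varphi'=\int_0^\infty ve^{-v}P_{hv}*g\,dv$, where $\hat g=(1+h|\xi|)^2\widehat{\varphi'}$. The multiplier $|\xi|$ maps $u$ to $\pi^{-1}\int_0^\infty[2u-u(\cdot+v)-u(\cdot-v)]v^{-2}dv$. Splitting this integral at $v=h$ shows that $\|g\|_{L^1}\le C$.

So, after dividing $\varphi$ by an absolute constant and adding a constant,
\begin{equation}\label{rep}
L=\int N_z(H)\,\omega(dz),\qquad\int|\omega|(dz)\le1,\qquad\int\frac{|\omega|(dz)}{\Im z}\le\frac2h ,
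\end{equation}
for a signed measure $\omega$. In case (i), $\omega$ is carried by the line $\Im z=h/2$.

Assign each pair $\{j,l\}$ of distinct indices to one of its two members. The block $y_j$ consists of $H_{jj}$ and the entries $H_{jl}$ of the pairs assigned to $j$. Call an off-diagonal entry \emph{large} if its modulus exceeds $M$. Let $B$ consist of the diagonal and the large entries of $H$. Let $U_{jl}=\tilde H_{jl}-E\tilde H_{jl}$ if $\{j,l\}$ is assigned to $j$, and $U_{jl}=0$ otherwise. The $j$th row $r_j$ of $U$ is a function of $y_j$, and
$$
H-R=A+B,\qquad A=(E\tilde H-R)+U+U^* .
$$
By interlacing, subtracting $R$ changes $L$, $EL$ and $\sigma$ by at most $1$. From now on we compute $L$ and all resolvents from $A+B$, which we again call $H$.

\

{\bf Step 2. A likely event}

For $\epsilon\in\{0,1\}^n$, build the matrices $U(\epsilon),A(\epsilon),B(\epsilon)$ and the statistic $L(\epsilon)$ by using $y_j$ when $\epsilon_j=0$ and $y_j'$ when $\epsilon_j=1$. Join two indices if their entry is large in $y$ or in $y'$, and call the components of this graph \emph{clusters}. Put $\rho=C_0M\log n$ and $s=\lceil C_0\log n\rceil$, where $C_0$ is a large absolute constant. Let $\Omega$ be the event that $\|U(\epsilon)\|\le\rho/3$ for all $\epsilon$ and that no cluster has more than $s$ elements. This event is invariant under exchanges, and on it $\|A(\epsilon)\|\le\rho$.

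For later use, we prove that
\begin{equation}\label{good}
P(\Omega^c)\le n^{-10}
\end{equation}
whenever the $2n$ blocks are independent and each of $y,y'$ satisfies the following two conditions, with the same numbers $p_e$.

\begin{itemize}
\item[(A1)] $P(\|r_j\|^2>CM^2\log n)\le n^{-20}$ for all $j$, and $\|\sum_jEr_j^*r_j\|\le CM^2\log^2n$.
\item[(A2)] For each set $F$ of pairs in one block, the probability that all their entries are large is at most $|F|!\prod_{e\in F}p_e$. Here $\sum_{e\ni i}p_e\le1/32$ for all $i$.
\end{itemize}

In the present setting (A2) is immediate from \eqref{scale}. The first part of (A1) follows from Bernstein's inequality. The second holds because $\sum_jEr_j^*r_j$ is diagonal, with entries at most $M^2$.

The matrix Chernoff inequality \cite{T} states the following. If $X_j$ are independent nonnegative definite $n\times n$ matrices with $\|X_j\|\le b$ and $\|\sum EX_j\|\le a$, then $P(\|\sum X_j\|\ge t)\le n(ea/t)^{t/b}$ for $t\ge ea$. Apply it to $r_j^*r_jI(\|r_j\|^2\le CM^2\log n)$. We find that the matrices $U,U'$ built from $y,y'$ have norms at most $CM\log n$, with probability at least $1-n^{-11}$. This bounds every $U(\epsilon)$, since $\|U(\epsilon)\|^2\le\|U\|^2+\|U'\|^2$.

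A cluster with more than $s$ elements contains a rooted tree with $s$ edges. Fix such a tree, and let $c_v$ be the number of children of the vertex $v$. Choose for each edge the copy in which it is large. By (A2), the tree is present with probability at most
$$
2^s\prod_v(c_v+1)!\prod_ep_e\le4^s\prod_vc_v!\prod_ep_e .
$$
The factor $\prod_vc_v!$ counts the orderings of the children, and there are at most $4^s$ unlabelled ordered rooted trees with $s$ edges. Summing over the labels, we get a total probability of at most $n\,16^s32^{-s}$. This proves \eqref{good}.

\

{\bf Step 3. Second differences}

This step and the next are deterministic. Fix $z=t+i\eta$ and let $G=(H-z)^{-1}$. Let $H^{(j)}$ be $H$ without its $j$th row and column. By Cramer's rule and interlacing,
$$
N_z(H)-N_z(H^{(j)})=\pi^{-1}\arg G_{jj}=:\vartheta_j\in(0,1).
$$
Since $H^{(j)}$ does not involve $y_j$, we get $\nabla_jN_z=\nabla_j\vartheta_j$. In particular $|\nabla_jL|\le1$.

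Work on $\Omega$. Let $\Pi_k$ be the coordinate projection onto the cluster of $k$, and suppose that $j$ is outside this cluster. Put $v=G^*e_j$ and $w=G^{[k]}e_j$. The resolvent identity gives
$$
\nabla_kG_{jj}=v^*(B^{[k]}-B)w+v^*(A^{[k]}-A)w .
$$
The projection $\Pi_k$ commutes with $B$ and $B^{[k]}$, and these two matrices agree outside the cluster. Also
$$
(B^{[k]}-z)w=e_j-A^{[k]}w,\qquad(B-\bar z)v=e_j-Av,\qquad\Pi_ke_j=0 .
$$
Therefore
\begin{equation}\label{wr}
v^*(B^{[k]}-B)w=(Av)^*\Pi_kw-v^*\Pi_kA^{[k]}w .
\end{equation}
The large entries no longer appear explicitly. This is why no moments are needed.

Next, $A^{[k]}-A=e_k(r_k'-r_k)+(r_k'-r_k)^*e_k^*$. For a vector $x$, define
$$
q_k(x)=\rho\|\Pi_kx\|^2+\rho^{-1}\big(\|\Pi_kAx\|+|(r_k'-r_k)x|\big)^2 .
$$
By \eqref{wr} and the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|\nabla_kG_{jj}|^2\le q_k(G^*e_j)\,\big(q_k(Ge_j)\big)^{[k]} .
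\end{equation}
Since $\sum_k\Pi_k\le sI$, $\|A\|\le\rho$ and $\|U'-U\|\le\rho$, we have $\sum_kq_k(x)\le5s\rho\|x\|^2$. Put
$$
\beta_{jk}=\min\Big\{1,\ \frac{q_k(Ge_j)+q_k(G^*e_j)}{|G_{jj}|}\Big\}.
$$
If $j$ and $k$ lie in one cluster, or if $\Omega$ fails, put $\beta_{jk}=1$ instead. The identity $\|Ge_j\|^2=\|G^*e_j\|^2=\Im G_{jj}/\eta$ shows that
$$
\sum_{k\ne j}\beta_{jk}\le s+10s\rho/\eta\quad\text{on }\Omega .
$$
For $\zeta,\zeta'$ in the upper half-plane, $\pi^{-1}|\arg\zeta-\arg\zeta'|\le|\zeta-\zeta'|/(2\sqrt{|\zeta\zeta'|})$. Together with \eqref{cs} and $|\nabla_k\vartheta_j|\le1$, this gives $|\nabla_k\vartheta_j|\le\beta_{jk}+\beta_{jk}^{[k]}$ in all cases. Hence \eqref{hyp} holds with
$$
a_{jk}=\int\big(\beta_{jk}+\beta_{jk}^{[j]}\big)\,|\omega|(dz),\qquad\Lambda=CD .
$$

\

{\bf Step 4. Polynomial approximation}

We claim that in case (i), on $\Omega$,
\begin{equation}\label{poly}
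\max_\epsilon|L(\epsilon)-p(\epsilon)|\le n^{-10}\quad\text{for a polynomial $p$ of degree at most }CD .
\end{equation}
It suffices to treat $N_z$ with $z=t+i\eta$ and $\eta=h/2$. Let $\kappa=2(\rho+\eta)$. We may assume that $\kappa/\eta\le n$, since every function on $\{0,1\}^n$ has degree at most $n$.

The norm of $B$ is not controlled, so we use Cayley transforms, as in the splitting method of \cite{PR}. Let
\begin{align*}
T_1&=(B-t-i\kappa)^{-1}(B-t+i\kappa),\\
T_2&=(A-i\eta+i\kappa)(A-i\eta-i\kappa)^{-1}.
\end{align*}
Then $T_1$ is unitary and $\|T_2\|<1$. When $\|A\|\le\rho$, we have $\|T_2\|^2\le1-\eta/\kappa$. Direct multiplication shows that
$$
-2i\kappa(A+B-z)=(B-t-i\kappa)(I-T_1T_2)(A-i\eta-i\kappa).
$$
Taking arguments of determinants, we get
\begin{equation}\label{series}
N_z(A+B)=N_{t+i\kappa}(B)+N_{i(\eta+\kappa)}(A)-\frac n2+\frac1\pi\Im\sum_{l\ge1}\frac{\tr(T_1T_2)^l}l .
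\end{equation}
Here the branch is determined by continuity in $(A,B)$, starting from $A=0$, $B=tI$.

Each diagonal block of $B(\epsilon)$ depends on at most $s$ coordinates of $\epsilon$. So $N_{t+i\kappa}(B)$ and the entries of $T_1$ have degree at most $s$. The matrix $A(\epsilon)$ is affine in $\epsilon$, and $\|A\|\le\kappa/2$. So $N_{i(\eta+\kappa)}(A)$ and $T_2$ are within $n^{-20}$ of Taylor polynomials in $A$ of degree $C\log n$. The polynomial that approximates $T_2$ is still a contraction. Cut the series \eqref{series} at $l\le C(\kappa/\eta)\log n$ and make these replacements. The total error is at most $n^{-10}$, and the degree is at most $C(\kappa/\eta)(s+\log n)\log n\le CD$. This proves \eqref{poly}.

\

{\bf Step 5. Conclusion}

If $\sigma<1$, the distance in the theorem is at most $2$. Otherwise Lemma \ref{l1} and Steps 2 and 3 give
$$
d_W(W,\sigma Z)\le C\big(D+\cE(L)/\sigma^2\big).
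$$
Since $\cE(L)\le n$, this proves (ii).

For (i) we use the familiar fact that degree bounds total influence \cite{NS}. Let $\epsilon$ be uniform and independent of $(y,y')$, and let $\hat L(S)$ be the Walsh coefficients of $\epsilon\mapsto L(\epsilon)$. Exchanges preserve the law of $(y,y')$, so
$$
\cE(L)=4E\sum_S|S|\hat L(S)^2,\qquad E\sum_{S\ne\emptyset}\hat L(S)^2=E\Var(L(\epsilon)\mid y,y')\le\sigma^2 .
$$
On $\Omega$, \eqref{poly} gives $\sum_{|S|>CD}\hat L(S)^2\le n^{-20}$. Off $\Omega$ we use $4\sum_S|S|\hat L(S)^2\le n$. Therefore, for every value of $\sigma$,
\begin{equation}\label{rev}
\cE(L)\le CD\sigma^2+1 ,
\end{equation}
and (i) follows. \qed

\

\noindent{\bf Proof of Theorem \ref{t2}}. Let $n=3m$ and
$$
H=\begin{pmatrix}\Delta&X\\X^*&0\end{pmatrix}.
$$
Here $X$ is $2m\times m$, with i.i.d.\ centered circular complex normal entries of variance $1/m$. The matrix $\Delta$ is diagonal and independent of $X$, with i.i.d.\ entries equal to $0$ or $b$ with equal probability. For large $m$, the number $2$ is a scale, whatever $b$ is.

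As $b\to\infty$, $L$ converges boundedly to the statistic $L_\infty$ of the matrix in which the rows and columns with diagonal entry $b$ are deleted. Choose $b=b(n)$ so that $E|L-L_\infty|\le1$. What remains of $X$ is an $N\times m$ matrix $Y$, where $N$ is binomial with parameters $(2m,1/2)$. Put
$$
\alpha_1=h^2\tr(h^2+YY^*)^{-1},\qquad\alpha_2=h^2\tr(h^2+Y^*Y)^{-1}.
$$
Then $\alpha_1-\alpha_2=N-m$, and so
$$
L_\infty=\alpha_1+\alpha_2=|N-m|+2\min(\alpha_1,\alpha_2).
$$
Gaussian integration by parts gives
$$
N\ge E\big(\tr[(h^2+YY^*)^{-1}YY^*]\mid N\big)=\frac{E(\alpha_1\alpha_2\mid N)}{mh^2}.
$$
Thus $E\min(\alpha_1,\alpha_2)\le\sqrt2\,mh$, and $E\big|L-|N-m|\big|\le1+\delta\sqrt n$.

Now $|N-m|/\sqrt n\to|Z|/\sqrt6$ in $d_W$, and this limit is at positive distance from the set of normal laws, degenerate ones included. For small $\delta$, it follows that $L$ is at distance at least $c'\sqrt n$ from every normal law. This forces $\sigma\ge c'\sqrt n$. The Efron--Stein inequality and interlacing give $\sigma\le C\sqrt n$. \qed

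\

\noindent{\bf Proof of Theorem \ref{t3}}. Deleting a row and column changes $\sigma$ by at most $1$, and subtracting $R$ changes $\sigma$ and $\hat\sigma$ by at most $1$. So we take $n=2m+1$ large and use the setting of Step 1, with the blocks \eqref{blocks}. The centering $E\tilde H$ is kept fixed below, so that $L$ is a fixed function of $n$ blocks, with $|L|\le n$.

Let $\sP$ be the law of one block. For a law $\sQ$, let $S(\sQ)$ be the variance of $L$ when the blocks are i.i.d.\ with law $\sQ$. Let $\pi_y$ be the law of the block $y$ after a uniform permutation of its last $m$ coordinates. Then
$$
\sigma^2=S(\sP),\qquad\hat\sigma^2=S\Big(n^{-1}\sum_j\pi_{y_j}\Big).
$$

{\bf Step 1. A convex class of laws}

Let $\mathcal Y$ be the set of blocks whose row $r$ of $U$ has squared norm at most $CM^2\log n$ and sum of coordinates at most $CM\log n$ in modulus. By Bernstein's inequality, $\sP(\mathcal Y^c)\le n^{-20}$. We replace $\sP$ by $\sP(\cdot\mid\mathcal Y)$. This changes the law of the data by at most $n^{-19}$ in total variation, and $\sigma^2$ by $O(n^{-17})$.

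Let $\ell(y)$ be the number of large entries of $y$, and put $w(y)=1000^{\ell(y)}$. Write $\sQ w=\int w\,d\sQ$. By \eqref{scale}, $\sP w<2$ and $\sP w^2\le C$. Let $\mathcal K$ be the convex set of laws $\sQ$ on $\mathcal Y$ that are exchangeable in the last $m$ coordinates and satisfy $\sQ w\le4$.

We check that independent blocks with laws in $\mathcal K$ satisfy (A1) and (A2). By exchangeability, the eigenvalues of $Er^*r$ are bounded by the larger of $E(\text{sum of coordinates of }r)^2/m$ and $E\|r\|^2/(m-1)$. This gives (A1). Expanding $(1+999)^\ell$ shows that $E\binom\ell k\le333^{-k}$ for $k\ge1$. So $k$ given entries are all large with probability
$$
E\binom\ell k\Big/\binom mk\le k!\,(100m)^{-k},
$$
which gives (A2). Thus \eqref{good} holds for such blocks. In particular, Lemma \ref{l1} and \eqref{rev} give
\begin{equation}\label{first}
\sum_j\int(Y_j^{\sQ})^2\,d\sQ\le CD^2\big(S(\sQ)+1\big),\qquad\sQ\in\mathcal K .
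\end{equation}
Here $Y_j^{\sQ}$ is the function $Y_j$ computed under $\sQ$. It is defined at every block by integrating out the other $n-1$ blocks.

\

{\bf Step 2. Derivatives of $S$}

The derivative of $S$ at $\sQ$, in the direction of a signed measure $\nu$ of total mass zero, is $\sum_j\int Y_j^{\sQ}d\nu$. Write $S''(\sQ)[\nu]$ for the second derivative, which is a quadratic form in $\nu$.

Let $\sQ,\sQ'\in\mathcal K$. Give $y_j'$ the law $\sQ'$, and give the other $2n-1$ blocks the law $\sQ$. Then
$$
\int Y_j^{\sQ}d\sQ'=E\big[(W^{[j]})^2-W^2\big]=E(\nabla_jL)^2-2\sum_kE[L_k\nabla_jL].
$$
Exchanges at $k\ne j$ still preserve the law. By \eqref{ibp}, \eqref{hyp} and \eqref{good},
\begin{equation}\label{lip}
\Big|\int Y_j^{\sQ}d\sQ'\Big|\le3+2\sum_{k\ne j}E\Gamma_{jk}\le3+4\sum_{k\ne j}Ea_{jk}\le CD .
\end{equation}

Put $g(t)=S((1-t)\sQ+t\sQ')$ for $0\le t\le1$. This is a polynomial of degree at most $2n$. Applying \eqref{lip} along the segment gives $|g'|\le CnD$. We can sample from the mixture by taking $y_j\sim\sQ$, $y_j'\sim\sQ'$ and i.i.d.\ Bernoulli$(t)$ variables $\epsilon_j$. By \eqref{good} and \eqref{poly}, $g$ is then within $Cn^{-8}$ of a polynomial $g_0$ of degree at most $\min(CD,2n)$.

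Markov's inequality for a polynomial $p$ of degree $k$ on $[0,1]$ reads $\|p'\|_\infty\le2k^2\|p\|_\infty$. Apply it twice to $g-g_0$ and once to $g_0'$. We obtain
\begin{equation}\label{hess}
|S''(\sQ)[\sQ'-\sQ]|\le CnD^3 .
\end{equation}

Now suppose that $\sQ w\le3$, and let $\sQ'$ be any exchangeable law on $\mathcal Y$. Then $\sQ+(\sQ'-\sQ)/\sQ'w$ belongs to $\mathcal K$. So \eqref{hess} holds with the extra factor $(\sQ'w)^2$. Use this with $\sQ'=\pi_y$, $\sP$ and $(\pi_y+\sP)/2$. The parallelogram identity gives
\begin{equation}\label{second}
|S''(\sQ)[\pi_y-\sP]|\le CnD^3w(y)^2,\qquad y\in\mathcal Y .
\end{equation}

{\bf Step 3. Interpolation}

Define
$$
\sP_k=\frac1n\Big(\sum_{j\le k}\pi_{y_j}+(n-k)\sP\Big),\qquad S_k=S(\sP_k).
$$
Then $S_0=\sigma^2$ and $S_n=\hat\sigma^2$. By Kolmogorov's inequality, the event $\Omega_1=\{\max_k\sP_kw\le3\}$ has probability at least $1-C/n$. On $\Omega_1$, Taylor's formula and \eqref{second} give
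\begin{equation}\label{taylor}
|S_k-S_{k-1}-\zeta_k|\le\frac{CD^3w(y_k)^2}n,
\end{equation}
where $\zeta_k=n^{-1}\sum_j\int Y_j^{\sP_{k-1}}d(\pi_{y_k}-\sP)$. Since $E\pi_{y_k}=\sP$, the $\zeta_k$ are martingale differences. Also $\sP\le n\sP_{k-1}/(n-k+1)$ as measures. So when $\sP_{k-1}\in\mathcal K$, Jensen's inequality and \eqref{first} yield
$$
E(\zeta_k^2\mid y_1,\dots,y_{k-1})\le\frac1n\sum_j\int(Y_j^{\sP_{k-1}})^2d\sP\le\frac{CD^2(S_{k-1}+1)}{n-k+1}.
$$

Put $\Delta=\lambda D^{3/2}$. Let $\tau$ be the first $k$ for which $\sP_kw>3$ or $|\sqrt{S_k}-\sigma|>\Delta$, with $\tau=n$ if there is none. Then
$$
E\Big(\sum_{k\le\tau}\zeta_k\Big)^2\le CD^2(\sigma+\Delta)^2\log n\le CD^3(\sigma+\Delta)^2 .
$$
The sum over $k$ of the right side of \eqref{taylor} has mean at most $CD^3$. On $\Omega_1\cap\{|\hat\sigma-\sigma|>\Delta\}$ we have $|S_\tau-S_0|\ge\Delta(\sigma+\Delta)/2$. By these two moment bounds, this event has probability at most $C/\lambda$. \qed

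\

\noindent{\bf Proof of Theorem \ref{t4}}. Write $K_h=h^{-1}K(\cdot/h)$. For a pair $\{i,j\}$, let $\xi=H_{ij}$, and let $H(a)$ be $H$ with this entry replaced by $a$. Let $\Theta_a$ be the eigenvalue counting function of $H(0)$ minus that of $H(a)$. In all four cases $\xi\to0$ in probability.

Take a set $J$ of $\lfloor\gamma n\rfloor$ indices. At a first stage, reveal all entries except the off-diagonal ones in $J\times J$. Then reveal those one at a time. For $\{i,j\}\subset J$, let $\mathcal A$ be an event determined by the first stage and defined in the same way for each pair. For $t>0$ put $p=P(|\xi|>t)$, which we may assume positive, and
$$
\Psi_n=E\big(K_h*\Theta_\xi\mid\mathcal A,\,|\xi|>t\big)-E\big(K_h*\Theta_\xi\mid\mathcal A,\,|\xi|\le t\big).
$$
Condition the martingale difference of $nF_n(x)$ at the pair $\{i,j\}$ on $I(\mathcal A)$ and $I(|\xi|>t)$. Jensen's inequality gives
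\begin{equation}\label{low}
\sigma_n^2(x)\ge\binom{|J|}2P(\mathcal A)\,p(1-p)\,\Psi_n(x)^2 .
\end{equation}

Let $\varrho$ be the sum of the Euclidean norms of rows $i$ and $j$ of $H(0)$. If $\varrho=0$, then $\Theta_a$ equals $\chi_a=I_{[0,|a|)}-I_{[-|a|,0)}$. By Lidskii's inequality, the $L^1$ distance between two counting functions is at most the trace norm of the difference of the matrices. With interlacing, this gives
$$
|\Theta_a|\le1,\qquad\|\Theta_a\|_{L^1}\le2|a|,\qquad\|\Theta_a-\chi_a\|_{L^1}\le4\varrho .
$$
Hence, for an interval $I\subset[-t,t]$,
\begin{align}
\int_I|\Psi_n(x)-\sgn x|\,dx\le{}&\int K(v)\min(2|I|,4h|v|)\,dv\nonumber\\
&+E\big(\min(2|I|,4\varrho)\mid\mathcal A\big)+o(1).\label{sign}
\end{align}

(a) Take $t=1/2$ and $k=\lfloor x^2\rfloor$. Let $\mathcal A$ be the event that, at the first stage, $j$ is isolated and the component of $i$ is a star with center $i$ and $k$ leaves. For $\gamma<1$, its probability has a positive limit. Given $\mathcal A$, with probability at least $1-2d\gamma$ no second-stage edge other than $\{i,j\}$ meets $i$ or $j$. In that case $\Theta_1=\chi_{\sqrt{k+1}}-\chi_{\sqrt k}$, and $|K_h*\Theta_1(x)|$ tends to $1$, $\int_{-\infty}^0K$ or $\int_0^\infty K$. All three numbers are positive, since $K$ is an analytic density. For small $\gamma$ we get $\liminf|\Psi_n(x)|>0$, and \eqref{low} applies.

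(b) Take $t$ with $I\subset[-t,t]$. Then $np\to t^{-\alpha}$. Let $\mathcal A$ be the event that the first-stage parts of rows $i$ and $j$ both have norm at most $\delta$. The squared norms of these parts are independent and converge in law to $(1-\gamma)^{2/\alpha}\mathcal S$, where $\mathcal S$ is $\alpha/2$-stable with support $[0,\infty)$. So $\liminf P(\mathcal A)>0$. The squared norms of the remaining parts are independent of $\mathcal A$ and converge in law to $\gamma^{2/\alpha}\mathcal S$. For small $\delta$ and $\gamma$, the right side of \eqref{sign} is therefore eventually below $\ep/2$. Then $|\Psi_n|\ge1/2$ on $I$, outside a set of measure at most $\ep$.

(c) Take $\gamma=t=1$, and let $\mathcal A$ be the sure event. Let $z=x+ih$, and let $\mathfrak m$ be the Stieltjes transform of the semicircle law at $z$. Let $G'$ be the resolvent of $H$ without rows and columns $i,j$, and let $v_i,v_j$ be the remaining parts of those two columns. By \cite[Theorem 2]{Z}, $n^{-1}\tr G'\to\mathfrak m$ in probability.

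Truncate the entries of $v_i,v_j$ at a level that tends to zero slowly enough. By the classical normal convergence criterion, no entry is affected, with probability tending to one. The truncated entries have mean $o(1/n)$, variance $(1+o(1))/n$ and fourth moment $o(1/n)$. Since $\|G'\|\le1/h$, Chebyshev's inequality gives $v_k^TG'v_l\to\mathfrak m\,\delta_{kl}$ in probability, for $k,l\in\{i,j\}$.

By the Schur complement formula, the resolvent $G$ of $H(0)$ satisfies $G_{ii},G_{jj}\to\mathfrak m$ and $G_{ij}\to0$ in probability. As $x\ne0$, the number $\mathfrak m^2$ is not real. So, uniformly in $a\in\mathbb R$,
$$
\pi K_h*\Theta_a(x)=\arg\big((1+aG_{ij})^2-a^2G_{ii}G_{jj}\big)\to\arg(1-a^2\mathfrak m^2)
$$
in probability, where the arguments are continuous in $a$ and vanish at $a=0$. For $|a|>1$ the limit has constant sign and is bounded away from zero. Since $\xi\to0$ in probability, $\liminf|\Psi_n(x)|>0$.

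(d) Take $\gamma=1$, let $\mathcal A$ be the sure event, and use \eqref{sign} on $[0,t]$. By \eqref{tight}, $\varrho=O_p(1)$. So for a large fixed $t$ we have $\int_0^t\Psi_n\ge t/2$ for all large $n$. By \eqref{kernel}, the functions $\Psi_n$ are analytic and uniformly bounded on $|\Im x|<h/2$. Every subsequence therefore has a further subsequence converging locally uniformly to a nonzero analytic function, whose zeros are isolated. Hence, for every bounded interval $I$, the upper limit in $n$ of the measure of $\{x\in I:|\Psi_n(x)|<c\}$ tends to zero with $c$. Now apply \eqref{low}. \qed

\begin{thebibliography}{99}

\bibitem{BS} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BY} Z. D. Bai and J. Yao, On the convergence of the spectral empirical process of Wigner matrices, \emph{Bernoulli} 11 (2005).

\bibitem{BH} Z. Bao and Y. He, Quantitative CLT for linear eigenvalue statistics of Wigner matrices, arXiv:2103.05402.

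\bibitem{BDG} S. Belinschi, A. Dembo and A. Guionnet, Spectral measure of heavy tailed band and covariance random matrices, \emph{Comm. Math. Phys.} 289 (2009).

\bibitem{BAG} G. Ben Arous and A. Guionnet, The spectrum of heavy tailed random matrices, \emph{Comm. Math. Phys.} 278 (2008).

\bibitem{BGM} F. Benaych-Georges, A. Guionnet and C. Male, Central limit theorems for linear statistics of heavy tailed random matrices, \emph{Comm. Math. Phys.} 329 (2014).

\bibitem{BM} F. Benaych-Georges and A. Maltsev, Fluctuations of linear statistics of half-heavy-tailed random matrices, \emph{Stochastic Process. Appl.} 126 (2016).

\bibitem{C08} S. Chatterjee, A new method of normal approximation, \emph{Ann. Probab.} 36 (2008).

\bibitem{C09} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, \emph{Probab. Theory Related Fields} 143 (2009).

\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.

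\bibitem{CL} O. Costin and J. L. Lebowitz, Gaussian fluctuation in random matrices, \emph{Phys. Rev. Lett.} 75 (1995).

\bibitem{E} B. Efron, Bootstrap methods: another look at the jackknife, \emph{Ann. Statist.} 7 (1979).

\bibitem{He} Y. He, Bulk eigenvalue fluctuations of sparse random matrices, arXiv:1904.07140.

\bibitem{HK} Y. He and A. Knowles, Mesoscopic eigenvalue statistics of Wigner matrices, \emph{Ann. Appl. Probab.} 27 (2017).

\bibitem{JPSZ} B.-Y. Jing, G. Pan, Q.-M. Shao and W. Zhou, Nonparametric estimate of spectral density functions of sample covariance matrices: a first step, \emph{Ann. Statist.} 38 (2010).

\bibitem{J} P. Jung, L\'evy--Khintchine random matrices and the Poisson weighted infinite skeleton tree, arXiv:1402.1096.

\bibitem{LBA} M. E. Lopes, A. Blandino and A. Aue, Bootstrapping spectral statistics in high dimensions, \emph{Biometrika} 106 (2019).

\bibitem{LP} A. Lytova and L. Pastur, Central limit theorem for linear eigenvalue statistics of random matrices with independent entries, \emph{Ann. Probab.} 37 (2009).

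\bibitem{NS} N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, \emph{Comput. Complexity} 4 (1994).

\bibitem{PR} D. W. Peaceman and H. H. Rachford, The numerical solution of parabolic and elliptic differential equations, \emph{J. Soc. Indust. Appl. Math.} 3 (1955).

\bibitem{ST} M. Shcherbina and B. Tirozzi, Central limit theorem for fluctuations of linear eigenvalue statistics of large random graphs, \emph{J. Math. Phys.} 51 (2010).

\bibitem{T} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).

\bibitem{Z} W. Zhou, New estimators of spectral distributions of Wigner matrices, arXiv:1107.2714.

\end{thebibliography}

\end{document}
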